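# Consistent Rank Aggregation, and the Limits of the Relaxed Condorcet Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Pareek and Ravikumar (2015) relaxed the Condorcet criterion so that an alternative must win only if it beats every rival by a supermajority. We ask how much pairwise dissent this criterion can tolerate under a *consistent* rule, for which a winner in two electorates also wins in their union. With $n\ge4$ alternatives, Borda Count has tolerance $1/n$. We show that adding triangular numbers to the top Borda scores raises the tolerance to an explicit $\delta_n\sim1/\sqrt{2n}$, which is exactly optimal among neutral consistent rules. Our main result needs neither neutrality nor continuity: every single-valued consistent rule has tolerance $O(1/\sqrt n)$, and at most $(1+o(1))\delta_n$ if it is Pareto-efficient. If a rule may be non-neutral and return several winners, and need only retain common winners when electorates merge, the optimal tolerance is instead $n^{-1/3+o(1)}$.

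## 1. Introduction

We study the conflict between two requirements on the winner of a rank aggregation. The Condorcet criterion asks that an alternative win if it beats each rival by a majority. Consistency asks that an alternative winning in two electorates also win when they are merged. The two are incompatible, and we ask what supermajority makes them compatible.

In Social Choice Theory, Young (1975) showed that the anonymous, neutral rules satisfying his reinforcement axiom are the positional scoring rules, possibly with further scoring rules breaking ties. The conflict with the Condorcet criterion goes back to Young & Levenglick (1978). Brandt et al. (2024) determined how many voters it requires when there are three alternatives.

In the study of quotas, Baharad & Nitzan (2003) obtained the supermajority threshold $1-1/n$ for Borda Count. Courtin et al. (2015) studied quota conditions for simple and sequential positional rules. (We had access only to their abstract, and cannot exclude some overlap with the positional computation in Section 3.) Kondratev & Nesterov (2018) computed analogous thresholds for majority and veto criteria under many specific rules.

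In Machine Learning, Prasad et al. (2015) restated the classical axioms for distributions over rankings and relaxed them by a margin $\epsilon$. They proved that Borda Count is the best positional rule for two relaxations, $\epsilon$-IIA and $\epsilon$-Strong Condorcet, both of which constrain every pair in the output. They also defined an $\epsilon$-Condorcet criterion, which constrains only the winner. For this criterion their results give the same guarantee, $\epsilon>\frac12-\frac1n$.

Our first contribution is to show that Borda Count is far from optimal for $\epsilon$-Condorcet. We give a positional rule that satisfies it for all $\epsilon>\frac12-\delta_n$, where $\delta_n\sim1/\sqrt{2n}$. No neutral consistent rule does better, for any $n\ge4$.

Our second and main contribution is a lower bound $\epsilon\ge\frac12-O(1/\sqrt n)$ for every single-valued consistent rule. Under Pareto-efficiency we also obtain the sharp constant. The aggregation functions of Prasad et al. return one ranking and so cannot be neutral, which puts them outside Young's theorem. We use Young's separating hyperplanes, together with linear-algebra arguments that Gilboa & Schmeidler (2003) developed under a diversity axiom. The new step is to show that a large tolerance itself supplies enough diversity on most small sets of alternatives.

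Our third contribution concerns rules that may return several winners, an option Prasad et al. recommend. Without neutrality or Pareto-efficiency, and with consistency meaning that common winners are retained, the optimal exponent changes from $1/2$ to $1/3$.

Table 1 summarizes the results. Proofs are in Appendix A.

| Rule or class of consistent rules | Best tolerance |
|---|---|
| Borda Count (known) | $1/n$ |
| Neutral | exactly $\delta_n$ |
| Single-valued and Pareto-efficient | $(1+o(1))/\sqrt{2n}$ |
| Single-valued | $\Theta(n^{-1/2})$ |
| Set-valued | $\Omega((n\log n)^{-1/3})$ and $O(n^{-1/3})$ |

*Table 1. Pairwise dissent that consistent rules can tolerate.*

## 2. Problem Setup

The alternatives are $[n]$, with $n\ge4$. A ranking $\sigma\in S_n$ puts $x$ in position $\sigma(x)$, and we identify $\sigma$ with the point mass on it. For a distribution $P$ on $S_n$, let $P_{x<y}$ be the probability that $x$ is above $y$, with $P_{x<x}=0$.

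**Definition 1.** A *rule* $F$ assigns to every distribution $P$ a nonempty set $F(P)\subseteq[n]$ of winners. It is *single-valued* if there is always exactly one winner.

We use three axioms.

- (A1) **Consistency:** $F(P)\cap F(Q)\subseteq F\big(\frac{P+Q}2\big)$ for all $P,Q$.
- (A2) **Pareto-efficiency:** If $P_{u<w}=1$, then $w\notin F(P)$.
- (A3) **Neutrality:** Renaming the alternatives renames the winners in the same way.

An aggregation function gives a single-valued rule by taking the top of its output. For this rule, (A1) is axiom (D8) of Prasad et al., and (A2) follows from their (D4). For set-valued rules, (A1) is the distributional form of subset-reinforcement (see Brandt et al., 2024).

**Definition 2.** Let
$$K_x(\delta)=\{P: P_{z<x}<\delta\text{ for all }z\ne x\}.$$
The *tolerance* $\tau(F)$ is the largest $\delta\in[0,\frac12]$ such that $F(P)=\{x\}$ for all $x$ and all $P\in K_x(\delta)$.

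Thus $\epsilon$-Condorcet holds for $\epsilon>\frac12-\tau(F)$ and fails for $0<\epsilon<\frac12-\tau(F)$.

The *cyclic distribution* on $(v_1,\dots,v_L)$ puts a uniformly random rotation of this sequence in the first $L$ positions, and the other alternatives below it in a fixed order. It satisfies $P_{v_{i+1}<v_i}=1/L$, with indices modulo $L$.

## 3. Positional Scoring Rules

The positional rule with scores $h:[n]\to\mathbb R$ returns the maximizers of $\mathbb E_{\sigma\sim P}\,h(\sigma(x))$. It is neutral and consistent. Breaking ties by a fixed priority order makes it single-valued and preserves consistency.

### 3.1. A Possibility Theorem

**Definition 3.** Let $k$ be the integer with $\binom k2<n-1\le\binom{k+1}2$, and put
$$\delta_n=\frac{k}{n-1+\binom{k+1}2}.$$
The *triangular rule* has $h(i)=n-i+\binom{k+1-i}2$ for $i\le k$, and $h(i)=n-i$ for $i>k$.

We have $\frac1{k+1}\le\delta_n\le\frac1k$, so $\delta_n\sim1/\sqrt{2n}$.

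**Theorem 1.** *The triangular rule has tolerance at least $\delta_n$.*

For $n=10$ the scores are $(15,11,8,6,5,4,3,2,1,0)$. Beating every rival with more than $15/19\approx79\%$ of the votes then guarantees victory, where Borda Count needs more than $90\%$. The gain costs less than a factor of two in the dissent allowed by the pairwise axioms.

**Proposition 1.** *Sorting by triangular score puts $x$ above $y$ whenever $P_{y<x}<\frac1{2n-2}$. Hence it is Pareto-efficient, and satisfies $\epsilon$-IIA and $\epsilon$-Strong Condorcet for $\epsilon>\frac12-\frac1{2n-2}$.*

### 3.2. Optimality among Neutral Rules

**Theorem 2.** *Every neutral consistent rule, and in particular every positional rule, has tolerance at most $\delta_n$.*

The square root comes from balancing two kinds of dissent in a cycle of length $L$. An alternative loses to its successor with probability $1/L$. After averaging over the names of the other alternatives, it loses to each of them with probability about $L/(2n)$.

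## 4. Axiomatic Analysis of Single-Valued Rules

Without neutrality we cannot average over names, since different cycles may be resolved in unrelated ways. We instead construct scores that represent most comparisons made by the rule. Throughout this section, $F$ is single-valued and consistent, $\delta=\tau(F)>0$, $K_x=K_x(\delta)$, and $b=3/\delta$.

### 4.1. Comparisons between Two Alternatives

**Lemma 1.** *There are linear functionals $f_{xy}=-f_{yx}$ on $\mathbb R^{S_n}$, for $x\ne y$, such that:*

- *(a) $f_{xy}(P)\ge0$ whenever $P$ is rational and $x$ wins at $P$;*
- *(b) $f_{xy}>0$ on $K_x$.*

Near the top of a ranking, few alternatives can interfere with such a comparison.

**Lemma 2.** *For $x\ne y$ there is a set $B(x,y)\subseteq[n]\setminus\{x\}$ of size at most $b$ such that $f_{xy}(\sigma)>0$ whenever $\sigma(x)\le4$ and no member of $B(x,y)$ is above $x$.*

**Definition 4.** A set $T$ of three or four alternatives is *generic* if $B(u,v)\cap T\subseteq\{v\}$ for all distinct $u,v\in T$.

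If a generic $T$ occupies the top positions of $\sigma$, Lemma 2 gives, for $u,v\in T$,
$$\sigma(u)<\sigma(v)\ \Longrightarrow\ f_{uv}(\sigma)>0.\tag{1}$$

### 4.2. From Comparisons to Scores

The three comparisons in a generic triple are linearly dependent if all outsiders can be kept from winning.

**Lemma 3.** *Let $T=\{x,y,z\}$ be generic. Let $\Sigma_0$ consist of six rankings with $T$ on top in its six orders, and let $\Sigma_0\subseteq\Sigma\subseteq S_n$. Suppose that each $w\notin T$ satisfies one of the following:*

- *(i) for some $u\ne w$, $f_{uw}>0$ on $\Sigma_0$;*
- *(ii) $w$ wins at no distribution supported on $\Sigma$.*

*Then there are $a_1,a_2,a_3>0$ with*
$$a_1f_{xy}+a_2f_{yz}+a_3f_{zx}=0\quad\text{on }\Sigma.\tag{2}$$
*The restriction of (2) to $\Sigma_0$ determines the coefficients up to scale.*

These relations can be combined into scores. Scores that are valid for most pairs already force the bound of Theorem 2, up to a small error.

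**Lemma 4.** *Let $L=\lceil\sqrt{2n}\rceil$ and $L/n\le\rho\le1/20$. Suppose there are a graph on a nonempty set $V\subseteq[n]$, sets $E_w\subseteq[n]$, and functions $s_w:S_n\to\mathbb R$, for $w\in V$, such that:*

- *(i) each vertex has at least $(1-\rho)n$ neighbors;*
- *(ii) each $E_w$ has size at most $\rho n$, and each vertex lies in at most $\rho n$ of these sets;*
- *(iii) for each edge $xy$ there is $\mu_{xy}>0$ such that $s_x-s_y=\mu_{xy}f_{xy}$ on all rankings whose top alternative $w\in V$ satisfies $w\in\{x,y\}$ or $x,y\notin E_w$.*

*Then $\delta\le(1+O(\rho))/\sqrt{2n}$, with an absolute implied constant.*

### 4.3. An Impossibility Theorem with Relaxed Axioms

**Theorem 3.** *There is an absolute constant $C$ such that every single-valued consistent rule $F$ has $\tau(F)\le C/\sqrt n$. If $F$ is also Pareto-efficient, then*
$$\tau(F)\le\frac{1+O(n^{-1/4})}{\sqrt{2n}}.$$

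The triangular rule with fixed tie-breaking matches the first bound up to a constant and the second asymptotically.

The theorem also covers set-valued rules satisfying Young's stronger axiom, which demands equality in (A1) whenever $F(P)\cap F(Q)\ne\emptyset$. Selecting the least winner of such a rule gives a single-valued consistent rule with at least the same tolerance.

## 5. Rules with Several Winners

Under (A1) alone, the regions where different alternatives win may overlap substantially. This makes a polynomial difference.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$:*

- *(a) some consistent set-valued rule has tolerance at least $c\,(n\ln n)^{-1/3}$;*
- *(b) every consistent set-valued rule has tolerance at most $Cn^{-1/3}$.*

The rule in (a) returns $x$ alone whenever $x$ beats every rival by the required supermajority. By Theorem 3, for large $n$, no way of breaking its other ties preserves consistency.

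Three questions remain open. We do not know whether $\delta_n$ is the exact optimum for single-valued rules, or even the asymptotic optimum without Pareto-efficiency. We also do not know whether the logarithm in Theorem 4 is necessary.

## A. Proofs

For a consistent rule $F$, let $D_w$ be the closure of $\{P:w\in F(P)\}$. This set is compact and closed under midpoints, hence convex. For $y\neq w$ it is disjoint from the relatively open set $K_y(\tau(F))$.

### A.1. Proofs of Theorem 1 and Proposition 1

The score gaps are $h(i)-h(i+1)=\max(1,k+1-i)$. We claim that for $i\ne j$,
$$h(i)-h(j)\ge k-(i-1)-\tbinom{k+1}2\,\mathbb 1[j<i].$$
If $j>i$, the left side is at least $h(i)-h(i+1)\ge k+1-i$. If $j<i$, it is at least $h(i)-h(1)\ge-(i-1)-\binom k2$, which equals the right side.

Take $i=\sigma(x)$ and $j=\sigma(y)$, and average over $\sigma\sim P$. For $P\in K_x(\delta_n)$, the score of $x$ minus that of $y$ is at least
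$$k-\sum_{z\ne x}P_{z<x}-\tbinom{k+1}2P_{y<x}>k-\delta_n\Big(n-1+\tbinom{k+1}2\Big)=0.$$
This proves the theorem.

All gaps are at least $1$, and $h(1)-h(n)=n-1+\binom k2\le2n-3$. So for every $P$ the same score difference is at least $1-(2n-2)P_{y<x}$, which proves the proposition. ∎

### A.2. Proof of Theorem 2

Suppose $\tau(F)>\delta_n$. Since $n\ge4$, we have $2\le k\le n-2$. In particular $(n-1)\delta_n\ge1$.

For each $L\in\{k,k+1\}$, take a cyclic distribution of length $L$ and a winner $w$. Let $y$ be the predecessor of $w$ if $w$ is in the cycle, and any member of the cycle otherwise. By neutrality we may rename alternatives so that $(w,y)$ is the same for both lengths. Put
$$a(P)=P_{w<y},\qquad t(P)=\sum_zP_{z<y}.$$
The two distributions lie in $D_w$ and have $a\le1/L$ and
$$t=\frac{L-1}2=k-\binom{k+1}2\frac1L.$$
Mix them so that the average of $1/L$ is $\delta_n$. The mixture has $a\le\delta_n$ and $t=(n-1)\delta_n$.

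A ranking with $w$ first and $y$ second also lies in $D_w$, and has $a=t=1$. Mixing it in gives a point of $D_w$ with $a=\delta_n$ and $t\le(n-1)\delta_n$.

Finally, average over all renamings that fix $w$ and $y$. The result $P$ lies in $D_w$ and has $P_{w<y}=\delta_n$. For all other $z\ne y$ it has $P_{z<y}=(t-a)/(n-2)\le\delta_n$. So $P\in K_y(\tau(F))$, a contradiction. ∎

### A.3. Proof of Lemma 1

Axiom (A1) only concerns midpoints, so we first extend it to rational mixtures. Suppose $x$ wins at $P$ and $Q$. Color each rational $r\in[0,1]$ by the winner at $(1-r)P+rQ$. By repeated use of (A1), each color class is closed under finite convex combinations with dyadic weights. In particular, all dyadic points have color $x$.

Let $r\in(0,1)$ have denominator with odd part $q>1$. Two of the points $q^{-1},\dots,q^{-(n+1)}$ share a color, say $q^{-i}$ and $q^{-j}$ with $i<j$. Choose $2^m\ge q^j$. Since $q^{j-i}-1$ is coprime to $q$, there is an integer $0\le e<q^j$ such that $q^j$ divides $2^m+e(q^{j-i}-1)$. Then
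$$\frac e{2^m}q^{-i}+\Big(1-\frac e{2^m}\Big)q^{-j}$$
is dyadic, so $q^{-j}$ has color $x$.

For all large $m$, the number $2^mq^jr$ is an integer. Write it as $uq^j+v$ with $0\le v<q^j$. Then
$$r=\frac u{2^m}\cdot1+\frac v{2^m}\cdot q^{-j},\qquad\frac{u+v}{2^m}\le r+\frac{q^j}{2^m}\le1$$
for large $m$. So $r$ is a dyadic convex combination of $1$, $q^{-j}$ and $0$, and has color $x$.

Let $C_x$ be the set of rational distributions at which $x$ wins. These sets are disjoint and closed under rational mixtures. Their real convex hulls are also disjoint, because a feasible rational linear system has a rational solution.

Separate the hulls of $C_x$ and $C_y$ by a nonconstant affine function on the simplex. Write it as a linear functional $f_{xy}=-f_{yx}$ that is nonnegative on $C_x$ and nonpositive on $C_y$. This gives (a).

By density, $f_{xy}\ge0$ on $K_x$ and $f_{xy}\le0$ on $K_y$. Since $K_y$ has nonempty interior, $f_{xy}(Q)<0$ for some distribution $Q$. If $f_{xy}$ vanished at a point of $K_x$, a small move toward $Q$ would make it negative within $K_x$. This gives (b). ∎

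### A.4. Proof of Lemma 2

Call $\sigma$ *bad* if $\sigma(x)\le4$ and $f_{xy}(\sigma)\le0$. Its *prefix* is the set of alternatives above $x$. By Lemma 1(b), the prefix of a bad ranking is nonempty.

Take a maximal family of bad rankings with pairwise disjoint prefixes. If it had more than $1/\delta$ members, their uniform mixture would lie in $K_x$, contradicting Lemma 1(b). Let $B(x,y)$ be the union of their prefixes. It has size at most $3/\delta$, and by maximality it meets the prefix of every bad ranking. ∎

### A.5. Proof of Lemma 3

Write $\phi=(f_{xy},f_{yz},f_{zx})$. By (1), any two coordinates of $\phi$ take all four strict sign patterns on $\Sigma_0$. Therefore:

(∗) If $g\in\mathbb R^3$ has a zero coordinate and $g\cdot\phi\ge0$ on $\Sigma_0$, then $g=0$.

For each $w$ satisfying (i), fix a corresponding $u$. Let $N$ be the set of distributions supported on $\Sigma$ at which all these $f_{uw}$ are positive. It is convex, contains $\Sigma_0$, and is relatively open in the simplex on $\Sigma$.

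At a rational point of $N$ the winner belongs to $T$, by Lemma 1(a) and (ii). Lemma 1(a) then shows that the coordinates of $\phi$ are neither all positive nor all negative. By density this holds throughout $N$.

Separate the convex cone generated by $\phi(N)$ from each of these two open orthants. We obtain nonzero vectors $a,a'\ge0$ with
$$a\cdot\phi\le0\le a'\cdot\phi\quad\text{on }N.$$
Choose $\lambda,\mu\ge0$, not both zero, with $\lambda a'_1=\mu a_1$. Applying (∗) to $\lambda a'-\mu a$ shows that $a'$ is a positive multiple of $a$. Thus $a\cdot\phi=0$ on $N$. Since $N$ spans $\mathbb R^\Sigma$, the identity holds on $\Sigma$.

By (∗), no nonzero relation on $\Sigma_0$ has a zero coefficient. This gives both positivity and uniqueness up to scale. ∎

### A.6. Proof of Lemma 4

We sample a cycle in the graph. Choose $v_1$ uniformly from $V$. For $i=2,\dots,L$, choose $v_i$ uniformly among the unused neighbors of $v_{i-1}$ outside $E_{v_1}$, requiring also that $v_L$ be adjacent to $v_1$. Each step has at least $(1-4\rho)n$ options. So each outcome of a step has conditional probability at most
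$$\theta=\frac1{(1-4\rho)n}.$$
Let $\sigma$ rank $v_1,\dots,v_L$ first, in this order, followed by the other alternatives in increasing order.

For an oriented edge $(x,y)$, let $A_{xy}$ be the event that $(v_i,v_{i+1})=(x,y)$ for some $i$ modulo $L$. To bound its probability from below, fix $2\le i\le L-2$. The following three conditions hold together with probability at least $1-5\rho n\theta$:

- $x,y\notin E_{v_1}$;
- $x,y\notin\{v_1,\dots,v_{i-1}\}$;
- $v_{i-1}$ is adjacent to $x$.

Given these conditions, $(v_i,v_{i+1})=(x,y)$ has probability at least $1/n^2$. Different values of $i$ give disjoint events, and $1/L\le L/(2n)\le\rho$. Hence
$$\Pr(A_{xy})\ge(1-O(\rho))\,L/n^2.$$

The event that $A_{xy}$ holds with $y$ above $x$ requires $(v_L,v_1)=(x,y)$, so it has probability at most $\theta^2$. For $z\ne x,y$, the event that $A_{xy}$ holds with $z$ above $x$ has probability at most $\binom L2\theta^3$. Thus the law $P^{xy}$ of $\sigma$ conditioned on $A_{xy}$ satisfies
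$$\max_zP^{xy}_{z<x}\le(1+O(\rho))\max\Big(\frac1L,\frac L{2n}\Big)=\frac{1+O(\rho)}{\sqrt{2n}}.$$

If $\delta$ exceeded this bound, every $P^{xy}$ would lie in $K_x$. The identity in (iii) applies at $\sigma$ to every edge of the sampled cycle. Telescoping and Lemma 1(b) would then give
$$0=\mathbb E\sum_{i=1}^L(s_{v_i}-s_{v_{i+1}})(\sigma)=\sum_{(x,y)}\Pr(A_{xy})\,\mu_{xy}\,f_{xy}(P^{xy})>0,$$
a contradiction. ∎

### A.7. Proof of Theorem 3

We may assume $\delta=\tau(F)>0$, so that $b=3/\delta\ge6$. A uniformly random quadruple fails to be generic with probability at most $24b/(n-2)$. In each of the two cases we define *good* quadruples, and bound the fraction that are not good by a number $\eta$.

**Step 1: relations in the general case.** Call a triple $T$ *shielded by* $c\notin T$ if for each $w\notin T$ there is $u\in(T\cup\{c\})\setminus\{w\}$ with $B(u,w)\cap T=\emptyset$.

If $T$ is generic and shielded by $c$, choose $\Sigma_0$ with $c$ in fourth position. By Lemma 2, every outsider satisfies condition (i) of Lemma 3. So $T$ has a relation (2) on all of $S_n$.

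Fix $c$. A triple that avoids $c$ but is not shielded by it must contain an ordered pair $(u,t)$ of distinct alternatives of one of two kinds:

- $t\in B(u,c)$, if the condition fails for $w=c$;
- $u\in B(c,w)$ and $t\in B(u,w)$, if it fails for some $w\ne c$.

There are at most $(n-1)(b+b^2)$ such pairs. A uniformly random triple avoiding $c$ contains one with probability at most $6(b+b^2)/(n-2)$. Averaging over $c$, the same number bounds the fraction of triples that are shielded by no alternative.

Call a quadruple good if it is generic and each of its triples is shielded by some alternative. The fraction that are not good is at most $24(2b+b^2)/(n-2)$. We may therefore take $\eta=64b^2/n$.

**Step 2: relations in the Pareto case.** Here call every generic quadruple good, and take $\eta=48b/n$. For a generic triple $T$, put
$$\Lambda(T)=\{w\notin T:B(u,w)\cap T=\emptyset\text{ for some }u\in T\}.$$
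Let $W$ consist of the remaining outsiders, and choose $\Sigma_0$ with $W$ at the bottom.

For $t\in T\cup\Lambda(T)$, let $\Sigma$ be the set of rankings with $t$ above all of $W$. It contains $\Sigma_0$. Members of $\Lambda(T)$ satisfy condition (i) of Lemma 3, and members of $W$ satisfy (ii) by Pareto-efficiency. The resulting coefficients are determined by $\Sigma_0$, so they do not depend on $t$.

Thus a single relation (2) holds on every ranking whose top alternative lies in $T\cup\Lambda(T)$. If $T$ is contained in a generic quadruple, the fourth member of that quadruple belongs to $\Lambda(T)$.

**Step 3: scores.** In both cases, the relations of the four triples in a good quadruple hold on all rankings with that quadruple on top.

By averaging, choose $o\ne p$ such that $\{o,p,x,y\}$ is good for all but at most an $\eta$ fraction of the pairs $\{x,y\}\subseteq[n]\setminus\{o,p\}$. The pairs giving good quadruples form a graph $G$.

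Set $s_p=f_{po}$. For each non-isolated vertex $x$, let $s_x$ be the positive multiple of $f_{xo}$ for which the relation of $\{o,p,x\}$ expresses $f_{xp}$ as a positive multiple of $s_x-s_p$.

For an edge $xy$, the relation of $\{o,x,y\}$ reads
$$f_{xy}=\alpha s_x-\beta s_y,\qquad\alpha,\beta>0.$$
On rankings with $\{o,p,x,y\}$ on top, the relation of $\{p,x,y\}$ also gives
$$f_{xy}=\alpha'(s_x-s_p)-\beta'(s_y-s_p).$$
By (1), the functions $s_p,s_x,s_y$ take all eight strict sign patterns on these rankings, so they are linearly independent there. Comparing coefficients gives $\alpha=\alpha'=\beta'=\beta$. Consequently $s_x-s_y=f_{xy}/\alpha$ wherever the relation of $\{o,x,y\}$ holds.

Put $E_w=\emptyset$ in the general case and $E_w=B(o,w)$ in the Pareto case. In the latter case, $w\notin\{o,x,y\}$ and $x,y\notin E_w$ imply $w\in\Lambda(\{o,x,y\})$. So condition (iii) of Lemma 4 holds in both cases.

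**Step 4: pruning.** Assume for now that $\rho=4\sqrt\eta\le1/20$. Delete the vertices of $G$ with more than $\sqrt\eta\,n$ non-neighbors. There are at most $\sqrt\eta\,n$ of them. Delete also the vertices lying in more than $\sqrt\eta\,n$ of the sets $E_w$. Since $b\le\eta n$, there are at most $b/\sqrt\eta\le\sqrt\eta\,n$ of these.

Each remaining vertex has at least $n-3-3\sqrt\eta\,n$ remaining neighbors. Moreover $\eta\ge288/n$, so $\sqrt\eta\,n\ge\lceil\sqrt{2n}\rceil\ge3$. All hypotheses of Lemma 4 now hold, and
$$\delta\le\frac{1+O(\sqrt\eta)}{\sqrt{2n}}.\tag{3}$$

In the general case, $\delta>C/\sqrt n$ implies $\eta\le576/C^2$. For a large absolute constant $C$, we then have $\rho\le1/20$, and (3) is a contradiction.

In the Pareto case, we may assume $\delta\ge1/\sqrt{2n}$, so $\eta=O(n^{-1/2})$. For large $n$, (3) applies and gives the stated bound. Bounded $n$ is absorbed in the implied constant. ∎

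### A.8. Proof of Theorem 4(a)

We use Theorem 1 of Charikar et al. (2024). It states that if $\alpha/(1-\ln\alpha)\ge2/(m+1)$, then every finite election has a set of $m$ alternatives such that each other alternative is ranked above all of them by less than an $\alpha$ fraction of voters. Take $m=2$ and $\alpha=5/6$, and pass to limits of rational distributions. For every $P$ we obtain $a,a'$ with
$$\Pr_{\sigma\sim P}[\,y\text{ is above both }a\text{ and }a'\,]\le\tfrac56\quad\text{for all }y.\tag{4}$$

Let $r=\lceil(9n\ln n)^{1/3}\rceil$, with $n$ large enough that $r^2\le n$. We claim that there are sets $A_1,\dots,A_n\subseteq[n]$, each of size at most $2r$, such that any two $r$-subsets of $[n]$ are both met by some $A_w$.

To see this, form each $A_w$ from two independent samples of $r$ uniform draws. One sample meets a given $r$-set with probability at least $1-e^{-r^2/n}\ge r^2/(2n)$. So the probability that some pair of $r$-sets fails is at most $n^{2r}\exp(-r^4/(4n))<1$.

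Fix such sets, and define
$$F(P)=\Big\{w:\ rP_{w<y}+\sum_{z\in A_w}P_{z<y}\ge\tfrac1{18}\ \text{ for all }y\ne w\Big\}.$$
The conditions are linear in $P$, so (A1) holds. If $P\in K_y(1/(54r))$, every $w\ne y$ violates the condition for $y$. It remains to show that $F(P)$ is always nonempty.

Put $\gamma=1/(18r)$. If some $w$ has $P_{w<y}\ge\gamma$ for all $y\ne w$, then $w\in F(P)$. Otherwise, choose for each $x$ some $\pi(x)\ne x$ with $P_{x<\pi(x)}<\gamma$. On any cycle of $\pi$, every ranking puts some $x$ above $\pi(x)$. Each cycle therefore has length greater than $1/\gamma>r$.

It follows that $\{\pi^i(a):1\le i\le r\}$ and $\{\pi^j(a'):1\le j\le r\}$ are $r$-sets. Some $A_w$ contains a member $z$ of the first and a member $z'$ of the second. With probability at least $1-2r\gamma=8/9$, $z$ is above $a$ and $z'$ is above $a'$. On that event, if neither $z$ nor $z'$ is above $y$, then $y$ is above both $a$ and $a'$. By (4), for every $y$,
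$$\sum_{u\in A_w}P_{u<y}\ge\Pr[\,z\text{ or }z'\text{ is above }y\,]\ge\tfrac89-\tfrac56=\tfrac1{18}.$$
Hence $w\in F(P)$, and $\tau(F)\ge1/(54r)$. ∎

### A.9. Proof of Theorem 4(b)

Suppose $\delta=\tau(F)>Cn^{-1/3}$ for a large constant $C$. We construct a distribution with no winner.

For $y\ne w$, every $P\in D_w$ has $\max_{z\ne y}P_{z<y}\ge\delta$. By the minimax theorem, there is a probability measure $\nu_{yw}$ on $[n]\setminus\{y\}$ with
$$\sum_z\nu_{yw}(z)P_{z<y}\ge\delta\quad\text{for all }P\in D_w.\tag{5}$$

Fix an alternative $o$ and put $L=\lceil2/\delta\rceil$. Let $R$ be a uniformly random $2L$-subset of $[n]\setminus\{o\}$. With $\sum^*$ denoting a sum over ordered triples of distinct $u,v,t\in R$, define
$$X=\sum\nolimits^*\nu_{uv}(t),\qquad Z=\sum_{w\ne o}\sum\nolimits^*\nu_{ow}(u)\nu_{ow}(v)\nu_{ow}(t),$$
$$Y=\sum_{u\in R}Y_u,\qquad Y_u=\nu_{uo}(R)+\sum_{w\ne o,u}\nu_{ow}(u)\,\nu_{uw}(R).$$

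Any $j$ distinct alternatives all belong to $R$ with probability at most $q^j$, where $q=2L/(n-1)=O(1/(\delta n))$. Therefore
$$\mathbb EX\le n^2q^3=O(C^{-3}),\quad\mathbb EY\le2nq^2=O(C^{-3}\delta),\quad\mathbb EZ\le nq^3=O(C^{-6}\delta^3).$$
By Markov's inequality we can fix $R$ with $X<1/2$, $Y<\delta/2$ and $Z<3\delta^3/8$.

Fewer than $L$ members of $R$ have $Y_u\ge\delta^2/4$. Choose a set $T$ of $L$ other members. For a random cyclic ordering $(v_1,\dots,v_L)$ of $T$,
$$\mathbb E\sum_i\nu_{v_iv_{i+1}}\big(T\setminus\{v_i,v_{i+1}\}\big)\le\frac X{L-1}<\frac\delta2.$$
Fix an ordering for which this sum is below $\delta/2$. Let $P$ be its cyclic distribution, with $o$ in position $L+1$. Suppose $w$ wins at $P$.

- If $w=v_{i+1}$, the left side of (5) for $y=v_i$ is less than $1/L+\delta/2\le\delta$.
- If $w=o$, the left side of (5) for any $y\in T$ is at most $\nu_{yo}(T)\le Y_y<\delta$.
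- Otherwise, (5) gives $\nu_{ow}(T)\ge\delta$, and $\nu_{uw}(T)\ge\delta$ for every $u\in T$. Since $Y_u<\delta^2/4$, we have $\nu_{ow}(u)<\delta/4$ for every $u\in T$. Summing over distinct triples in $T$ gives $Z\ge\delta\cdot\frac{3\delta}4\cdot\frac\delta2=\frac{3\delta^3}8$.

Each case is a contradiction. So $F(P)$ is empty, which is impossible. ∎
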